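# Neural Jump ODEs with Informative Observation Times: Minimax Prediction and Consistent Filtering in Several Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Jump ODEs (NJ-ODEs) learn the conditional expectation of a process from irregular observations, provided that the observation times reveal nothing about its hidden values. We remove this assumption for time-homogeneous elliptic diffusions in dimension $d\ge2$. The times may be arbitrary unknown stopping times, as long as every path is seen in each of two time windows. Suppose that the drift and the diffusion matrix are $\beta$-smooth, that they are known and rotation invariant outside a ball, and that the states seen in the first window cover this ball. We then estimate the forecast function at rate $(\log N/N)^{(\beta+2)/(2\beta+4+d)}$ and the coefficients at rate $(\log N/N)^{\beta/(2\beta+4+d)}$. These rates cannot be improved even for scheduled observations. When the coefficients are unknown everywhere, we show that the data still determine all positive eigenfunctions of the generator. This identifies generic coefficients and several standard models. Finally, we give an objective under which an NJ-ODE converges to the optimal filter.

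## 1 Introduction

Many time series are discrete observations of a solution of
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t \tag{1}$$
with unknown coefficients. Herrera et al. (2021) introduced the NJ-ODE and proved that it converges to the conditional expectation of $X$. They assume that the observation dates are independent of $X$, and they leave correlated dates to future work. Andersson et al. (2024) let the dates depend on earlier observations, but not on the hidden part of the path.

In applications it is often the hidden part that triggers an observation, as when a patient sees a doctor because she feels worse. The usual remedies model the visit process or assume that recorded data explain it. Without such an assumption, a change in the dynamics might be offset by a change in the visiting rule. On a circle this does happen: two Brownian motions with different volatilities can produce identically distributed data (Example F.3).

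**Contribution.** We show that on $\mathbb R^d$ a multivariate, non-reversible diffusion can be learned with no model of the visiting rule. Our estimator attains the minimax rates of scheduled sampling, uniformly over rules that may depend on the entire hidden past. We also prove identification with no prior knowledge of the coefficients, and we turn both results into a consistent training method for NJ-ODEs.

**Organization.** The main text explains the method and states the results informally. The appendix contains the exact statements and all proofs.

## 2 Problem statement

We are given $N$ independent paths of (1), each recorded at its own dates $0=t_0<t_1<\dots<t_n\le T$. The dates are stopping times. They may use the whole past of $X$ and any other information that does not anticipate the noise.

We assume that every path is seen at least once in each of two disjoint time windows, a distance $\delta>0$ apart. Take the first visit in each window. Let $\xi$ and $\zeta$ be the two observed values, and let $\tau\ge\delta$ be the time between them.

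There are three targets:

- the generator $L=\frac12a:\nabla^2+\mu\cdot\nabla$, where $a=\sigma\sigma^\top$;
- the forecast function $f_L(x,s)=\mathbb E[X_{t+s}\mid X_t=x]$;
- the filter $\hat X_t=\mathbb E[X_t\mid\mathcal A_t]$, where $\mathcal A_t$ is the information recorded up to time $t$.

The filter is no longer the forecast from the last observation, because the absence of a visit is itself informative.

**Example.** A health score follows a Brownian motion and is measured at time $1$. The patient returns at the first time in $[2,3]$ at which $X_t\ge X_1+1$, or at time $3$ if this never happens. Every value recorded in $(2,3)$ equals $X_1+1$, so the objective of Herrera et al. (2021) is minimized by predicting this value. Yet every patient who has not returned is below it. Reweighting cannot help, since lower values are never recorded during $(2,3)$.

## 3 Background

**NJ-ODE.** At each observation a jump network resets a hidden state. A neural ODE then evolves this state, and a readout network maps it to the output $Y_t$. The ODE started at $t_i$ can be run until $T$, ignoring later observations. We call the resulting curve $y_i(t)$, so that $Y_t=y_i(t)$ on $[t_i,t_{i+1})$.

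**Optional stopping.** If $Lh=\lambda h$ and $h$ grows at most exponentially, then $e^{-\lambda t}h(X_t)$ is a martingale from every starting point. Hence
$$\mathbb E\big[e^{-\lambda\tau}h(\zeta)-h(\xi)\,\big|\,\xi\big]=0 \tag{2}$$
under every visiting rule. The difficulty is the converse: we must show that no rule makes a wrong generator pass these tests.

## 4 Proposed method – eigenfunctions fixed at infinity

**Test functions.** Suppose that the coefficients are known outside a ball. For each candidate $L'$ we solve $L'h=\lambda h$ with a large $\lambda>0$ and a prescribed unbounded behaviour at infinity. Finitely many solutions $h_1^{L'},\dots,h_J^{L'}$ suffice (Appendix B).

**Local averages.** We cover the ball by small cubes $Q$ and let $\hat L_N$ minimize
$$\Gamma_N(L')=\max_{k\le J}\max_Q\Big|\operatorname*{average}_{j:\ \xi^{(j)}\in Q}\Big(e^{-\lambda\tau^{(j)}}h_k^{L'}(\zeta^{(j)})-h_k^{L'}(\xi^{(j)})\Big)\Big|. \tag{3}$$
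The test functions of two candidates differ by a *bounded* function $w$, and $|w|$ is largest inside the ball. If $\xi$ is near the maximizer, then $w(\xi)-e^{-\lambda\tau}w(\zeta)$ has a fixed sign and size at least about $(1-e^{-\lambda\delta})\|w\|_\infty$. This holds path by path, so no choice of the second visit can hide the discrepancy.

**Objective function.** To learn the filter, we give the jump network access to earlier observations. We train on the sample mean of
$$\ell(y,f)=\sum_{i=0}^n\int_{t_i}^T\Big(|y_i(t)-f(X_{t_i},t-t_i)|^2-|y_{i-1}(t)-f(X_{t_i},t-t_i)|^2\Big)dt, \tag{4}$$
with $y_{-1}=0$ and $f=f_{\hat L_N}$. Each visit is thus scored by how much it improves the whole remaining forecast curve.

## 5 Main result – theoretical guarantees

**Theorem 5.1 (informal).** *Let the coefficients be bounded, Lipschitz and uniformly elliptic, and let the visiting rule be arbitrary and unknown.*

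1. *Suppose that the coefficients are smooth, that they are known and rotation invariant outside a ball, and that $\xi$ has a density bounded below near this ball. Then $\hat L_N$ and $f_{\hat L_N}$ attain the minimax rates of scheduled sampling.*
2. *Without these assumptions, the data determine all positive eigenfunctions of $L$. They determine $L$ itself for generic coefficients, for coefficients with unknown rotation invariant tails, and for periodic drift with additive noise.*
3. *In each of these cases, the NJ-ODE trained with (4) and a consistent estimate of $L$ converges to $\hat X$ in $L^2(dt\times\mathbb P)$.*

The exact statements are Theorems C.1, D.1 and E.1. The guarantees include times at which no observation is ever made.

**Limitations.** Unlike Herrera et al. (2021), we assume time-homogeneity and ellipticity. Like them, we assume complete, noiseless observations and exact minimization. We do not know whether *every* generator in our class is identified when $d\ge2$.

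## 6 Related work

**Informative observation times.** NJ-ODE theory assumes independent or conditionally independent dates, including in its recent form (Krach et al., 2026). Biostatistics uses inverse intensity weights (Lin et al., 2004) or joint models of states and visits (Cook and Lawless, 2021). Duffie and Glynn (2004) treat parametric Markov processes sampled at a state-dependent intensity. Baley and Blanco (2021) use optional stopping to recover a constant drift and volatility from endogenous dates.

**Low-frequency inference.** Minimax rates for scalar diffusions are due to Gobet et al. (2004) for a fixed lag, and to Chorowski and Trabs (2016) for independent random lags. In higher dimension, Nickl (2024) and Alberti et al. (2024) treat reversible diffusions with scalar diffusivity at a fixed lag. None of these works allows informative dates.

**Borrowed ideas.** Estimating equations built from eigenfunctions go back to Kessler and Sørensen (1999). The contraction behind (3) is that of discounted policy evaluation (Chen and Qi, 2022). Recovering elliptic coefficients from finitely many solutions follows Bal and Uhlmann (2013) and uses the Runge argument of Lax (1956).

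The closest result to our Proposition D.2 is that of Forghani and Mallahi-Karai (2016), in the tradition of Lyons and Sullivan (1984). They show that bounded stopping preserves the positive harmonic functions of a random walk on a group. Here neither the process nor the stopping rule has any group invariance.

## 7 Conclusion

Two visits per path can suffice to learn a multivariate diffusion and its filter, however the visits are timed within their windows. When the tails of the coefficients are known and rotation invariant, informative timing does not change the minimax rate.

# Appendix

## A Setup

### A.1 Stochastic process $X$

Fix $K>1$ and $T>0$. Matrices carry the operator norm, and $B_r$ is the open ball of radius $r$ about $0$. Let $\mathcal C$ be the set of operators $L=\frac12a:\nabla^2+\mu\cdot\nabla$ such that $a$ and $\mu$ are $K$-Lipschitz, $K^{-1}I\le a\le KI$ and $|\mu|\le K$. It is a compact metric space under locally uniform convergence of the coefficients. We write $P_t$ for the semigroup of $L$, and primes mark objects belonging to $L'$.

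The process $X$ solves (1) for $t\ge0$ with $\sigma=\sqrt a$. Here $W$ is a Brownian motion for a filtration $\mathbb F$, which may be larger than its own, and $X_0$ is $\mathcal F_0$-measurable and square integrable.

We use the strong Markov property, Schauder estimates and the following standard facts (Stroock and Varadhan, 1979; Bass, 1998; Pinsky, 1995). Their constants are uniform over $\mathcal C$, and $S$ is any bounded stopping time.

- **(F1)** $\mathbb E[\exp(p\sup_{t\le T}|X_{S+t}-X_S|)\mid\mathcal F_S]\le C_p$ for every $p$.
- **(F2)** (Support theorem.) Given $R,\varepsilon,s>0$, there is $c>0$ such that, for every $z$,
$$\mathbb P\big(|X_{S+t}-z|\le\varepsilon\text{ for all }t\in[s,T]\,\big|\,\mathcal F_S\big)\ge c\quad\text{on }\{|X_S-z|\le R\}.$$
- **(F3)** (Harnack inequality and gradient estimate.) A positive solution of $Lh=\lambda h$ on $\mathbb R^d$ satisfies $|\nabla\log h|\le C_\lambda$.
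- **(F4)** If $g$ is continuous with at most exponential growth, then $P_tg(x)$ is continuous and solves $\partial_tu=Lu$ classically for $t>0$. If $g\in C_c$ or $g(x)=x$, it is jointly continuous in $(L,t,x)$.

By (F1), (F3) and Itô's formula, a positive eigenfunction satisfies $P_th=e^{\lambda t}h$.

### A.2 Random observation dates

An *observation scheme* is a sequence of $\mathbb F$-stopping times $0=t_0<t_1<\dots<t_n\le T$, with $t_i=\infty$ for $i>n$ and $\mathbb E n^2<\infty$. We require that two given disjoint closed intervals $I_1<I_2$ in $(0,T]$ each contain some $t_i$ almost surely. Let $\delta$ be their distance.

The first date $S_k$ in $I_k$ is a stopping time. Put
$$\xi=X_{S_1},\qquad \tau=S_2-S_1\in[\delta,T],\qquad\zeta=X_{S_2}.$$
Since $\tau$ is a stopping time of $(\mathcal F_{S_1+t})_{t\ge0}$, identity (2) follows from (F1) and optional stopping.

### A.3 Information $\sigma$-algebra

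Let $O_t$ be the list of pairs $(t_i,X_{t_i})$ with $t_i\le t$, and let $\mathcal A_t=\sigma(O_t)$. We write $\|\cdot\|$ for the norm of $L^2([0,T]\times\Omega)$. The filter $\hat X$ is the orthogonal projection of $X$ onto the Borel functions of $(t,O_t)$. It equals $\mathbb E[X_t\mid\mathcal A_t]$ for almost every $t$.

## B Eigenfunctions fixed at infinity

Let $d\ge2$ and $\rho\ge1$. We call $L$ *radial outside* $B_\rho$ if $\mu(Ox)=O\mu(x)$ and $a(Ox)=Oa(x)O^\top$ for $|x|\ge\rho$ and all orthogonal $O$. In polar coordinates on that region,
$$L=\tfrac12\alpha(r)\partial_r^2+b(r)\partial_r+\tfrac{\gamma(r)}{2r^2}\Delta_{\mathbb S^{d-1}},\qquad \alpha,\gamma\in[K^{-1},K],\quad|b|\le dK.$$

Let $\varphi=g(r)\Upsilon$, where $g\in C_c^\infty((\rho,\infty))$ and $\Upsilon$ is a spherical harmonic. Solving an ODE outwards gives a function $\psi=R(r)\Upsilon$ that vanishes for $r$ below the support of $g$ and satisfies $(L-\lambda)\psi=\varphi$. It grows at most exponentially and depends only on the coefficients outside $B_\rho$. Define
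$$h_\varphi^L=\psi+G\varphi,\qquad G=\int_0^\infty e^{-\lambda t}P_t\,dt.$$
Then $Lh_\varphi^L=\lambda h_\varphi^L$. The *jet* of a function $h$ at $x$ is $(\nabla h(x),\nabla^2h(x))$.

**Proposition B.1.** *There is $\lambda=\lambda(K,d)>0$ such that the following holds for every $L\in\mathcal C$ that is radial outside $B_\rho$.*

*(i) Each $h_\varphi^L$ is a difference of two positive solutions of $Lh=\lambda h$.*

*(ii) At every point, the jets of the functions $h_\varphi^L$ span $\mathbb R^d\times\mathrm{Sym}_d$.*

*Proof.* (i) Put $p_0=K(1+dK)$ and take $\lambda>\frac12Kp_0^2+dKp_0$. Let $R_0$ solve $\frac12\alpha R_0''+bR_0'=\lambda R_0$ with $R_0(\rho)=1$ and $R_0'(\rho)=p_0$. The function $p=R_0'/R_0$ satisfies
$$\tfrac12\alpha p'=\lambda-\tfrac12\alpha p^2-bp.$$
The right side is positive when $p=p_0$. Hence $p\ge p_0$, so $\alpha p+b\ge1$ and $R_0\to\infty$.

Beyond the support of $g$, say for $r\ge r_1$, the ratio $z=R/R_0$ solves $z''+mz'=O(r^{-2})z$ with $m=2(\alpha p+b)/\alpha\ge2/K$. Therefore
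$$|z'(r)|\le Ce^{-2(r-r_1)/K}+C\int_{r_1}^re^{-2(r-s)/K}s^{-2}|z(s)|\,ds.$$
Integrating gives $|z(r)|\le C+C\int_{r_1}^rs^{-2}|z(s)|\,ds$. By Gronwall's lemma, $z$ is bounded.

Let $\psi_0$ be $R_0(|x|)$ times a smooth cutoff that vanishes near $\bar B_\rho$ and equals $1$ outside $B_{\rho+1}$. Then $h_0=\psi_0+G(L-\lambda)\psi_0$ solves $Lh_0=\lambda h_0$ and equals $R_0+O(1)$ at infinity. At its minimum, $\lambda h_0=Lh_0\ge0$. So $h_0\ge0$, and $h_0>0$ by Harnack's inequality. Thus $|h_\varphi^L|\le Ch_0$, and $h_\varphi^L=(h_\varphi^L+2Ch_0)-2Ch_0$.

(ii) Increase $\lambda$ so that the bilinear form $\mathcal B(u,v)=\langle(\lambda-L)u,v\rangle$ is coercive on $H^1(\mathbb R^d)$. This is possible because $a$ is Lipschitz. The $H^1$ solution of $(\lambda-L)u=\varphi$ is classical and bounded by local estimates, so it equals $G\varphi$.

Let $B$ be a ball centred at $x$, and let $u$ solve $Lu=\lambda u$ near $\bar B$. We claim that $u$ lies in the closed span of the $h_\varphi^L$ in $L^2(B)$. Suppose that $\nu\in L^2(B)$ is orthogonal to all of them. Take $v\in H^1$ with $\mathcal B(\cdot,v)=\langle\cdot,\nu\rangle$. If $g$ is supported at large radii, then $\psi=0$ on $B$, and
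$$0=\langle G\varphi,\nu\rangle=\mathcal B(G\varphi,v)=\langle\varphi,v\rangle.$$
Hence $v=0$ outside a large ball.

Outside $\bar B$, the function $v$ is a weak solution of $\operatorname{div}(a\nabla v)=\operatorname{div}(V_1v)+V_0v$ with bounded $V_0,V_1$. For Lipschitz elliptic $a$, a solution on a connected open set that vanishes on an open subset vanishes identically (Koch and Tataru, 2001; add a dummy variable if $d=2$). So $v=0$ outside $\bar B$. With a cutoff $\chi$ equal to $1$ near $\bar B$,
$$\langle u,\nu\rangle=\langle(\lambda-L)(\chi u),v\rangle=0.$$
This proves the claim. By interior estimates, the jet of $u$ at $x$ lies in the span of the jets of the $h_\varphi^L$.

It remains to show that the jets of local solutions are dense. Given a jet, let $u_0$ be the quadratic polynomial with this jet at $x$ and with $(L-\lambda)u_0(x)=0$. On the ball of radius $\varepsilon$ about $x$, solve $(L-\lambda)w=-(L-\lambda)u_0$ with zero boundary values. The right side is Lipschitz and vanishes at $x$. After rescaling the equation to the unit ball, its $C^{1/2}$ norm is $O(\varepsilon^3)$. By Schauder estimates, the jet of $w$ at $x$ is $O(\varepsilon)$. So the solution $u_0+w$ nearly has the given jet. ∎

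Now fix a non-integer $\beta>2$ and an operator $L_0$ that is radial outside $B_\rho$. Let $\mathcal C^\beta$ be the compact set of $L\in\mathcal C$ that equal $L_0$ outside $B_\rho$ and satisfy $\|a\|_{C^\beta},\|\mu\|_{C^\beta}\le K$.

For $L,L'\in\mathcal C^\beta$, the difference $w=h_\varphi^L-h_\varphi^{L'}=(G-G')\varphi$ satisfies
$$(\lambda-L')w=(L-L')h^L_\varphi,\qquad\|w\|_{C^{\beta+2}(\mathbb R^d)}\le C_\varphi,\qquad\|w\|_\infty=\max_{\bar B_\rho}|w|. \tag{5}$$
The second statement is Schauder's estimate. For the third, note that $w$ is bounded and $Lw=\lambda w$ outside $B_\rho$, and stop $e^{-\lambda t}w(X_t)$ on hitting $\bar B_\rho$.

By (5) and interpolation, the jet of $h_\varphi^L$ at $x$ is continuous in $(L,x)$. Proposition B.1 and compactness therefore give $\varphi_1,\dots,\varphi_J$, depending only on the class, with the following property. If $\mathcal J^L(x)$ is the matrix whose columns are the jets of $h_k^L:=h^L_{\varphi_k}$, then
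$$\mathcal J^L(x)\mathcal J^L(x)^\top\ge cI\qquad\text{for all }L\in\mathcal C^\beta,\ x\in\bar B_{\rho+1}. \tag{6}$$

## C Minimax rates

Put $\eta=(\log N/N)^{1/(2\beta+4+d)}$. In (3), let $Q$ range over the cubes of a grid of mesh $\eta$ that meet $\bar B_\rho$, and set empty averages to $0$. Let $\hat L_N$ be a measurable minimizer of $\Gamma_N$ over $\mathcal C^\beta$, with coefficients $\hat a,\hat\mu$. Sup norms of forecast functions are taken over $\mathbb R^d\times[0,T]$.

**Theorem C.1.** *Let $d\ge2$ and $c_0>0$.*

*(i) Uniformly over $L\in\mathcal C^\beta$, and over all initial laws and observation schemes for which the law of $\xi$ dominates $c_0$ times Lebesgue measure on $B_{\rho+1}$,*
$$\mathbb E\|f_{\hat L_N}-f_L\|_\infty\le C\eta^{\beta+2},\qquad\mathbb E\big[\|\hat a-a\|_\infty+\|\hat\mu-\mu\|_\infty\big]\le C\eta^\beta.$$

*(ii) Let $L_0=\frac12\Delta$ and $X_0=0$, and let the dates be deterministic, $s_1\in I_1$ and $s_2\in I_2$. For large $N$ and every estimator, the suprema of these two risks over $\mathcal C^\beta$ are at least $c\eta^{\beta+2}$ and $c\eta^\beta$.*

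The experiments used to prove (ii) are covered by (i) when $c_0$ is small, so both rates are sharp. The proof of (i) bounds
$$D(L,L')=\max_{k\le J}\|h_k^L-h_k^{L'}\|_\infty$$
by the pathwise argument of Section 4. The next lemma converts this into the two losses.

**Lemma C.2.** *For $L,L'\in\mathcal C^\beta$ and $D=D(L,L')$,*
$$\|a-a'\|_\infty+\|\mu-\mu'\|_\infty\le CD^{\beta/(\beta+2)},\qquad\|f_L-f_{L'}\|_\infty\le CD.$$

*Proof.* Let $w_k=h_k^L-h_k^{L'}$. By (5), the inner product of $(\mu-\mu',\frac12(a-a'))$ with the jet of $h_k^L$ equals $(\lambda-L')w_k$. Interpolation gives $\|w_k\|_{C^2}\le CD^{\beta/(\beta+2)}$. With (6), this proves the first bound.

Let $u(s,x)$ and $u'(s,x)$ be the $i$-th coordinates of $f_L$ and $f_{L'}$. The function $u-x_i$ solves $(\partial_s-L)(u-x_i)=\mu_i$ with zero initial value. It is therefore bounded in the parabolic Hölder space of order $\beta+2$ (Ladyženskaja et al., 1968, Theorem IV.5.1). As $\beta>2$, the jet of $u$ is bounded in $C^{1,2}$.

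Take a cutoff $\chi$ equal to $1$ on $B_\rho$ and supported in $B_{\rho+1}$. With $\mathcal J=\mathcal J^L$, set
$$(c_k)_{k\le J}=\chi\,\mathcal J^\top(\mathcal J\mathcal J^\top)^{-1}(\nabla u,\nabla^2u).$$
The $c_k$ are bounded in $C^{1,2}$. Since $L-L'$ acts only on jets and vanishes outside $B_\rho$,
$$(\partial_s-L')(u-u')=(L-L')u=\sum_kc_k(L-L')h^L_k=\sum_kc_k(\lambda-L')w_k.$$
For $z=u-u'-\sum_kc_kw_k$, the second derivatives of $w_k$ cancel. We obtain $(\partial_s-L')z=F_0+\operatorname{div}F_1$ with
$$F_0=\sum_kw_k\big(\lambda c_k-(\partial_s-L')c_k-\operatorname{div}(a'\nabla c_k)\big),\qquad F_1=\sum_kw_k\,a'\nabla c_k.$$
The functions $F_0$, $F_1$ and $z(0,\cdot)$ are bounded by $CD$.

The adjoint of $L'$ has bounded Hölder coefficients. So the transition density satisfies $\int|\nabla_yp'_t(x,y)|\,dy\le Ct^{-1/2}$ for $t\le T$ (Friedman, 1964, Chapter 1). Duhamel's formula and integration by parts give $\|z\|_\infty\le CD$, which proves the second bound. ∎

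*Proof of Theorem C.1.* (i) Both losses are bounded, so we may take $N$ large and discard events of probability $O(1/N)$. There are $O(N)$ cubes, all inside $B_{\rho+1}$, and $N\eta^d$ grows like a positive power of $N$. By Chernoff's bound, we may assume that each cube contains at least $c_0N\eta^d/2$ of the points $\xi^{(j)}$.

*The true generator.* Let $Z_k^{L'}=e^{-\lambda\tau}h_k^{L'}(\zeta)-h_k^{L'}(\xi)$. Condition on all $\xi^{(j)}$ and consider a cube containing $m$ of them. The corresponding copies of $Z_k^L$ are independent, and they are centred by (2). By (F1), their moments of each order $p$ are uniformly bounded. The Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8) gives
$$\mathbb P\Big(\Big|\sum Z_k^L\Big|>A\sqrt{m\log N}\Big)\le C_p\,m^{1-p/2}+2N^{-c_pA^2}\qquad(A\ge1,\ p>2).$$
Choose $p$ and then $A$ so that the right side is $O(N^{-2})$. Outside an event of probability $O(1/N)$,
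$$\Gamma_N(L)\le C\sqrt{\log N/(N\eta^d)}=C\eta^{\beta+2}.$$

*The minimizer.* Let $D=D(L,\hat L_N)$. By (5), there are $k$, a sign and $x^*\in\bar B_\rho$ such that $w=\pm(h_k^L-h_k^{\hat L_N})$ satisfies $w(x^*)=\|w\|_\infty=D$. Interpolation gives $\|\nabla w\|_\infty\le CD^{1-1/(\beta+2)}$. For every path whose $\xi$ lies in the cube of $x^*$,
$$\pm(Z_k^{\hat L_N}-Z_k^L)=w(\xi)-e^{-\lambda\tau}w(\zeta)\ge(1-e^{-\lambda\delta})D-C\eta D^{1-1/(\beta+2)}. \tag{7}$$
The average of the left side over this cube is at most $\Gamma_N(\hat L_N)+\Gamma_N(L)\le2\Gamma_N(L)$. Hence $D\le C\eta^{\beta+2}$, and Lemma C.2 proves (i).

(ii) Let $\chi\ne0$ be a smooth radial function supported in $B_1$, and let $\Xi$ generate the rotations of the first two coordinates. Choose $\bar m\asymp\eta^{-d}$ disjoint balls of radius $\eta$ in $B_1\setminus\{0\}$, with centres $z_m$. For a small $c_1>0$, put
$$\phi_m(x)=z_m+\exp\Big(c_1\eta^{\beta+1}\chi\big(\tfrac{x-z_m}\eta\big)\Xi\Big)(x-z_m).$$
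This map rotates each sphere about $z_m$, so it is a volume-preserving diffeomorphism. It is the identity outside the $m$-th ball, and
$$\|\phi_m^{\pm1}-\mathrm{id}\|_{C^{\beta+2}}\le Cc_1,\qquad\|\phi_m^{\pm1}-\mathrm{id}\|_\infty\asymp c_1\eta^{\beta+2}.$$
The process $\phi_m(W)$ has a generator $L_m$ with $a_m\circ\phi_m=\nabla\phi_m\nabla\phi_m^\top$ and $\mu_m\circ\phi_m=\frac12\Delta\phi_m$. For small $c_1$, it lies in $\mathcal C^\beta$.

The field $\chi(u)\Xi u$ is non-zero and compactly supported, hence not harmonic. So $\|\mu_m\|_\infty\asymp c_1\eta^\beta$. Moreover,
$$f_{L_m}(x,T)=\mathbb E\,\phi_m(\phi_m^{-1}(x)+W_T)=\phi_m^{-1}(x)+O(\eta^{\beta+2+d}).$$
As the balls are disjoint, $L_0,\dots,L_{\bar m}$ are separated by $c\eta^{\beta+2}$ in the first loss and by $c\eta^\beta$ in the second.

Let $p$ be the Gaussian density of $(W_{s_1},W_{s_2})$. Under $L_m$, the data have density $p_m(y)=p(\phi_m^{-1}(y_1),\phi_m^{-1}(y_2))$. We have $|\log(p_m/p)|\le Cc_1\eta^{\beta+2}(1+|y|)$, and $p_m=p$ unless $y_1$ or $y_2$ lies in the $m$-th ball. Thus
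$$N\,\mathrm{KL}(p_m,p)\le N\int\frac{(p_m-p)^2}p\le Cc_1^2N\eta^{2\beta+4+d}=Cc_1^2\log N.$$
For small $c_1$, this is below $\frac1{10}\log\bar m$. Fano's method (Tsybakov, 2009, Theorem 2.5) proves (ii). ∎

**Remark C.3 (missed visits).** Suppose that the second window is missed with probability at most $\pi$, given $\xi$. On such paths, replace $e^{-\lambda\tau}h(\zeta)$ by $0$. Inequality (7) still holds. Comparing with a visit at the end of $I_2$ and using Hölder's inequality, the conditional mean of $Z_k^L$ is at most $C_\gamma\pi^\gamma$ in modulus, for each $\gamma<1$. The forecast error is then $O(\eta^{\beta+2}+\pi^\gamma)$.

## D Identification without prior knowledge

We call $L'\in\mathcal C$ *compatible* with the law of $(\xi,\tau,\zeta)$ if
$$\mathbb E[P'_{T-\tau}g(\zeta)\mid\xi]=P'_Tg(\xi)\qquad\text{for all }g\in C_c(\mathbb R^d). \tag{8}$$
By optional stopping, every generator that produces this law under some scheme is compatible with it.

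**Theorem D.1.** *Let the data come from $L\in\mathcal C$ under any initial law and observation scheme, and let $L'\in\mathcal C$ be compatible. Then $L$ and $L'$ have the same positive eigenfunctions, with the same eigenvalues. Moreover, $L'=L$ in each of the following cases.*

*(a) $d\ge2$ and $L$ is radial outside some ball.*

*(b) $a$ is constant and $\mu$ is periodic.*

*(c) $L=\operatorname{div}(\kappa\nabla)$ and $L'=\operatorname{div}(\kappa'\nabla)$ with scalar $\kappa,\kappa'$.*

*(d) $L$ lies outside a meagre subset of $\mathcal C$. This subset does not depend on the scheme and is empty if $d=1$.*

In (a), (b) and (d), the competitor $L'$ is arbitrary. We use only two properties of the law of $(\xi,\tau,\zeta)$. Both follow from (F2), with constants that do not depend on the visiting rule.

- **(P1)** $\mathbb P(|\xi-z|\le\varepsilon)>0$ for all $z$ and all $\varepsilon>0$.
- **(P2)** Given $R,\varepsilon>0$, there is $c>0$ such that, for every $z$, $\mathbb P(|\zeta-z|\le\varepsilon\mid\xi)\ge c$ on $\{|\xi-z|<R\}$.

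The idea is to evolve an eigenfunction of $L$ under $L'$. A renewal equation keeps the result comparable to the original function. A variance bound then shows that it can differ noticeably only for a finite total time.

**Proposition D.2.** *Let a law on $\mathbb R^d\times[\delta,T]\times\mathbb R^d$ satisfy (P1) and (P2), and let $L,L'\in\mathcal C$ both be compatible with it. If $h>0$ and $Lh=\lambda h$, then $L'h=\lambda h$.*

*Proof.* Let $q_x(ds,dy)$ be the conditional law of $(\tau,\zeta)$ given $\xi=x$. Using countable families of functions and balls, we find a set $\mathcal G$ of full measure on which $q_x$ satisfies (P2), and (8) for both generators. By (P1), $\mathcal G$ is dense.

Both sides of (8) integrate $g$ against a probability measure, so (8) extends to all Borel $g\ge0$. By the semigroup property,
$$\int P'_{t-s}g(y)\,q_x(ds,dy)=P_t'g(x)\qquad(x\in\mathcal G,\ t\ge T), \tag{9}$$
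and likewise for $P$. Taking $g=h$ in the version for $P$ shows that
$$\hat q_x(ds,dy)=e^{-\lambda s}\frac{h(y)}{h(x)}\,q_x(ds,dy)$$
is a probability measure.

*Step 1: a renewal equation.* Let $U(t,x)=e^{-\lambda t}P_t'h(x)/h(x)$. By (F1) and (F3), $C^{-1}\le U\le C$ on $[0,T]\times\mathbb R^d$. By (9),
$$U(t,x)=\int U(t-s,y)\,\hat q_x(ds,dy)\qquad(x\in\mathcal G,\ t\ge T). \tag{10}$$
Since $s\ge\delta$, $U$ is continuous and $\mathcal G$ is dense, induction in steps of $\delta$ extends the same bounds to all $t\ge0$.

*Step 2: an eigenfunction of $L'$.* The function $hU$ solves $\partial_tu=(L'-\lambda)u$ and is at most $Ch$. By interior estimates, its gradient is locally bounded, uniformly in $t\ge1$. So a subsequence of
$$h_m=\frac hm\int_1^{m+1}U(t,\cdot)\,dt$$
converges locally uniformly to some $h'$ with $h/C\le h'\le Ch$.

We have $|e^{-\lambda t}P_t'h_m-h_m|\le Cth/m$. Dominated convergence gives $P'_th'=e^{\lambda t}h'$, so $L'h'=\lambda h'$ by (F4). The ratio $r=h'/h$ lies in $[C^{-1},C]$ and is Lipschitz by (F3). By (9), $\int r\,d\hat q_x=r(x)$ on $\mathcal G$. Hence
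$$v(x):=\int(r(y)-r(x))^2\,d\hat q_x=\int r^2\,d\hat q_x-r(x)^2. \tag{11}$$

*Step 3: a deviation forces variance.* Fix $\varepsilon>0$. We claim that there is $c_\varepsilon>0$ such that $v(x)\ge c_\varepsilon$ whenever $x\in\mathcal G$ and $|U(t,x)-1|>\varepsilon$ for some $t\le T$. Since $P'_t(rh)=e^{\lambda t}rh$,
$$r(x)\big(U(t,x)-1\big)=e^{-\lambda t}\,\mathbb E'_x\Big[\big(r(x)-r(X_t)\big)\frac{h(X_t)}{h(x)}\Big].$$
By (F1) and (F3), the contribution of $\{|X_t-x|\ge R\}$ tends to $0$ as $R\to\infty$, uniformly in $x$ and $t\le T$. So there are $R,\varepsilon'>0$, independent of $x$, and a point $z$ with $|z-x|<R$ and $|r(z)-r(x)|\ge\varepsilon'$. As $r$ is Lipschitz, $|r-r(x)|\ge\varepsilon'/2$ on a ball of fixed radius about $z$. By (P2) and (F3), the $\hat q_x$-mass of this ball is bounded below. This proves the claim.

*Step 4: the total deviation is finite.* Put
$$A_t(x)=\int_0^t\big(|U(u,x)-1|-\varepsilon\big)_+du.$$
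By Step 3 and the boundedness of $U$, there is a constant $\Lambda$ with $A_T\le\Lambda v$ on $\mathcal G$. For $t\ge T$, Jensen's inequality in (10) gives $A_t(x)\le A_T(x)+\int A_{t-\delta}\,d\hat q_x$. With (11), this yields
$$A_t(x)+\Lambda r(x)^2\le\int\big(A_{t-\delta}+\Lambda r^2\big)\,d\hat q_x\le\sup_{\mathbb R^d}\big(A_{t-\delta}+\Lambda r^2\big).$$
The outer inequality extends to all $x$ by continuity. So $A_t$ is bounded uniformly in $t$.

It follows that $\limsup_m|h_m/h-1|\le\varepsilon$. As $\varepsilon$ is arbitrary, $h'=h$. ∎

*Proof of Theorem D.1.* The first statement is Proposition D.2, applied in both directions. Thus $(L-L')h=0$ for every positive eigenfunction $h$ of $L$.

(a) This follows from the two parts of Proposition B.1.

(b) After a linear change of variables, $a=I$. For each $p\in\mathbb R^d$, the Krein–Rutman theorem gives an eigenfunction $h=e^{p\cdot x+\phi}$ with periodic $\phi$:
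$$\tfrac12\Delta\phi+\tfrac12|p+\nabla\phi|^2+\mu\cdot(p+\nabla\phi)=\lambda(p).$$
Evaluating at a maximum of $\phi$ gives $\lambda(p)\le\frac12|p|^2+C|p|$. Averaging over a period then bounds the mean of $|\nabla\phi|^2$ by $C(1+|p|)$. So for $p=s\omega$ and $s\to\infty$, we have $\nabla\phi/s\to0$ in $L^2_{\rm loc}$. Now
$$\tfrac12(a-a'):\big((p+\nabla\phi)^{\otimes2}+\nabla^2\phi\big)+(\mu-\mu')\cdot(p+\nabla\phi)=0.$$
Divide by $s^2$ and pass to the limit in distributions, using that $a-a'$ is Lipschitz. This gives $\omega^\top(a-a')\omega=0$ for all $\omega$, so $a=a'$. Dividing by $s$ then gives $\mu=\mu'$.

(c) There is $h>0$ with $Lh=h$ (Pinsky, 1995, Section 4.3). With $\varrho=1-\kappa'/\kappa$,
$$0=\operatorname{div}(\varrho\kappa\nabla h)=\varrho h+\kappa\nabla h\cdot\nabla\varrho.$$
The field $-\kappa\nabla\log h$ is bounded by (F3), so its flow is complete. Along this flow $\dot\varrho=\varrho$. Since $\varrho$ is bounded, it vanishes.

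(d) If $d=1$, the equation $Lh=h$ has two independent positive solutions, the increasing and the decreasing one. Their jets are independent at every point, because a solution with zero jet at $x$ also vanishes at $x$, and hence everywhere. So $L'=L$.

Let $d\ge2$. Let $\mathcal N_m$ be the set of $L$ that have a compatible competitor at distance at least $1/m$, under some scheme with $\delta,\min I_1\ge1/m$ and $\mathbb E|X_0|^2\le m$. It suffices to show that $\mathcal N_m$ is nowhere dense.

Suppose that $L_k\in\mathcal N_m$ and $L_k\to L$. Along a subsequence, the competitors converge to some $L'\ne L$, and the laws of $(\xi,\tau,\zeta)$ converge weakly by (F1). The lower bounds in (P1) and (P2) are uniform in $k$ and concern closed balls. They pass to the limit by the portmanteau theorem, after integrating (P2) against non-negative continuous functions of $\xi$. Compatibility passes to the limit by (F4).

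By Propositions D.2 and B.1, $L$ is therefore not radial outside any ball. But operators that are radial outside a ball are dense. Indeed, let $\vartheta_R(x)=(1-1/R-|x|/R^2)_+$ with $R\ge1$. For any $L\in\mathcal C$, the operators $\vartheta_RL+(1-\vartheta_R)\frac12\Delta$ lie in $\mathcal C$ and converge to $L$. So the closure of $\mathcal N_m$ has empty interior. ∎

**Corollary D.3.** *If $L$ is the only compatible element of a closed model $\mathcal M\subset\mathcal C$, then there is a strongly consistent estimator of $L$ that does not use the visiting rule.*

*Proof.* Let $(\chi_m,g_m)$ enumerate the pairs from a countable sup-norm dense subset of the unit ball of $C_c$. Minimize over $L'\in\mathcal M$ the criterion
$$\sum_m2^{-m}\Big|\frac1N\sum_{j=1}^N\chi_m(\xi^{(j)})\big(P'_{T-\tau^{(j)}}g_m(\zeta^{(j)})-P'_Tg_m(\xi^{(j)})\big)\Big|.$$
The summands are bounded and continuous in $L'$, and $\mathcal M$ is compact. By the uniform law of large numbers, the criterion converges uniformly, almost surely. The limit is continuous and vanishes exactly at the compatible generators. Hence the minimizers converge to $L$. ∎

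## E Convergence of the NJ-ODE

Let $\Theta_M$ be the compact set of NJ-ODE parameters with width, depth and weights at most $M$. The networks have $\tanh$ activations and affine shortcuts. At $t_i$, the jump network reads $i$ and the last $M$ observed pairs, padded with zeros. The output is projected onto $\bar B_M$.

**Theorem E.1.** *Let $\hat L_N\in\mathcal C$ be any estimator converging to $L$ in probability. Let $\theta_{M,N}$ minimize the sample mean of $\ell(y^\theta,f_{\hat L_N})$ over $\Theta_M$. Then*
$$\|Y^{\theta_{M,N}}-\hat X\|\ \xrightarrow[N\to\infty]{\ \mathbb P\ }\ \min_{\theta\in\Theta_M}\|Y^\theta-\hat X\|\ \xrightarrow[M\to\infty]{}\ 0.$$

The key point is that (4) is unbiased for the integrated squared error, up to a constant, although $X$ is never seen between visits.

**Lemma E.2.** *For every $\theta\in\Theta_M$, $\ \mathbb E\,\ell(y^\theta,f_L)=\|Y^\theta-\hat X\|^2-\|\hat X\|^2$.*

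*Proof.* For each $t$, telescoping gives
$$|Y_t-X_t|^2-|X_t|^2=\sum_i\mathbf 1_{\{t_i\le t\}}\big(|y_i(t)-X_t|^2-|y_{i-1}(t)-X_t|^2\big).$$
The sum of the absolute values is at most $C_M(n+1)(1+\sup_{t\le T}|X_t|)$, which is integrable. The $i$-th term is affine in $X_t$ with $\mathcal F_{t_i\wedge t}$-measurable coefficients. By the strong Markov property, replacing $X_t$ by $f_L(X_{t_i},t-t_i)$ leaves its expectation unchanged. Integrating over $t$ gives $\mathbb E\ell=\|Y-X\|^2-\|X\|^2$. The claim follows because $\hat X$ is an orthogonal projection. ∎

*Proof of Theorem E.1.* The map $\theta\mapsto\ell(y^\theta,f_L)$ is continuous and has an integrable envelope of the same form as above. So its sample mean converges to its expectation uniformly on $\Theta_M$. Also,
$$|\ell(y^\theta,f_{\hat L_N})-\ell(y^\theta,f_L)|\le4MT(n+1)\Big(\sup_{\bar B_R\times[0,T]}|f_{\hat L_N}-f_L|+2KT\,\mathbf 1_{\{\sup_{t\le T}|X_t|>R\}}\Big).$$
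Average over the paths, use (F4), and let $N\to\infty$ and then $R\to\infty$. The empirical objective thus converges uniformly in probability to the expression in Lemma E.2. This proves the first limit.

For the second, set $\hat X_t$ to zero once more than $m$ observations have been made. As $m\to\infty$, this truncation converges to $\hat X$. It is a Borel function of $t$, the current index $i$ and the last $m$ pairs. The hidden state can hold this vector exactly, using an affine jump and a constant vector field. Networks with one hidden $\tanh$ layer are dense in $L^2$ of every finite measure (Hornik, 1991, Theorem 1), so the readout can approximate the truncation. ∎

## F Why the assumptions matter

**Example F.1 (bounded drift).** Planar Brownian motion and the diffusion with $a=I$ and $\mu(x)=2\pi\Xi x$ have the same law at integer times. This is the aliasing of Phillips (1973).

**Example F.2 (guaranteed visits).** Take $\phi_m$ from the proof of Theorem C.1. In each window, observe at the first time at which the path is outside the $m$-th open ball. Then $W$ and $\phi_m(W)$ produce identical data, while the probability of missing a window can be made arbitrarily small. So exact identification needs guaranteed visits. Remark C.3 bounds the loss from a missed second visit.

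**Example F.3 (unbounded state space).** On $\mathbb R/2\pi\mathbb Z$, let $L_j=j\kappa\,\partial_x^2$ for $j=1,2$, and start at $0$. Let $\chi$ be smooth, equal to $1$ near $t=1$, and equal to $0$ for $t\ge3/2$. On $[1,2]$, put
$$w=\chi(t)\sum_{k\ne0}\frac{e^{-\kappa k^2t}-e^{-2\kappa k^2t}}{\kappa k^2}\,e^{ikx},\qquad g_j=\frac{2-t+(\partial_t-L_{3-j})w}{2\pi}.$$
Then $g_j(1,\cdot)$ is the density of $X_1$ under $L_j$. The function
$$q=-(\partial_t-L_j)g_j=\frac{1-(\partial_t-L_1)(\partial_t-L_2)w}{2\pi}$$
does not depend on $j$. For large $\kappa$, the functions $g_1$, $g_2$ and $q$ are positive on $[1,2)$.

From time $1$ on, stop the $j$-th process at rate $(q/g_j)(t,X_t)$. By the forward equation, the density of the paths not yet stopped is $g_j$. So the stopping time $S$ lies in $[1,2]$, and $(S,X_S)$ has density $q$ in both models. Applying this rule three times in succession to the increments gives identically distributed data, with visits in the windows $[1,2]$ and $[3,6]$. On the circle, informative timing can therefore hide even a constant volatility.
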